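\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\qquad\rule{2mm}{2mm}\par\medskip}
\newcommand{\eps}{\varepsilon}

\title{\bf Random Knockout Tournaments: The Best Player's Win Probability to Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random knockout tournament the number of matches in each round is prescribed, and the contestants are drawn at random from the survivors. We show that a simple deterministic recursion describes such a tournament from its first round to its last, for any number of players, any format and any pairwise win probabilities. In every round the errors in the predicted survival probabilities, summed over all players, are at most an absolute constant. For a player who beats each opponent with probability at least $\eps$, the predicted chance of winning the tournament is correct to within a factor that depends only on $\eps$. In the Bradley--Terry model this determines the best player's win probability to within an absolute constant factor, whereas the upper and lower bounds of Adler, Cao, Karp, Pek\"oz and Ross can differ by a power of the number of players. We also give two special cases in which the recursion is asymptotically exact.
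\end{abstract}

\section{Introduction}

Players $1,\ldots,n$ compete over $r$ rounds. In round $s$, a uniformly random collection of $m_s\ge1$ disjoint pairs is formed from the $n_s$ players still alive. Each pair plays a match, and the losers leave. Thus $n_1=n$, $n_{s+1}=n_s-m_s$ and $n_{r+1}=1$. The sequence $m_1,\ldots,m_r$ is the {\it format}, and $\alpha_s=2m_s/n_s\le 1$ is the fraction of the survivors who play in round $s$. Player $j$ beats player $k$ with probability $p_{jk}=1-p_{kj}$, independently of all else, and we set $p_{jj}=1/2$. Unless we say otherwise the $p_{jk}$ are arbitrary; they may be intransitive, and they may equal $0$ or $1$. The Bradley--Terry model is the case $p_{jk}=v_j/(v_j+v_k)$ with positive values $v_j$.

Let $R_{j,s}$ be the event that $j$ is alive at the start of round $s$, and let $X_j(s)$ be its indicator. Then $P_j=P(R_{j,r+1})$ is the probability that $j$ wins the tournament. We compare $P(R_{j,s})$ with the numbers $x_j(s)$ defined by $x_j(1)=1$ and
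\begin{equation}\label{rec}
x_j(s+1)=x_j(s)\bigl(1-\alpha_s+\alpha_s p_j(s)\bigr),\qquad p_j(s)=\frac1{n_s}\sum_k p_{jk}x_k(s).
\end{equation}
Because $p_{jk}+p_{kj}=1$, we have $\sum_j x_j(s)=n_s$. The recursion takes $O(n^2)$ arithmetic operations per round. It replaces the random set of survivors by an average, which is clearly harmless in the first few rounds of a large tournament. The question is whether its errors build up by the time a single player remains. We show that they do not.

In Section 3 we prove a stability property of (\ref{rec}) that holds for every matrix $(p_{jk})$. In Section 4 we deduce that there is an absolute constant $C$ such that
$$\sum_j|P(R_{j,s})-x_j(s)|\le C$$
for all $n$, all formats, all matrices and all rounds. In Section 5 we show that if $p_{ij}\ge\eps>0$ for all $j$, then
$$\Bigl|\log\frac{P(R_{i,s})}{x_i(s)}\Bigr|\le \frac{C_\eps}{n_s},\qquad s=1,\ldots,r+1,$$
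where $C_\eps$ depends only on $\eps$. Nothing is assumed about the matches between the other players. As the best Bradley--Terry player has $\eps=1/2$, its win probability is within an absolute constant factor of $x_i(r+1)$, whatever the values and the format. Both error bounds are of the best possible order in $n_s$. The constants that our proofs give are very large, and we have not tried to reduce them.

Section 6 gives two cases in which the error vanishes as $n\to\infty$. The first concerns the distribution of the champion when $n=2^r$, there are no byes, and all $p_{jk}$ are bounded away from $0$. The second concerns the best player, under any format, when the Bradley--Terry values are the quantiles of a bounded density on $[0,1]$ that is continuous and positive at $1$. There we obtain a closed form, which identifies the asymptotically best and worst formats.

\section{Literature Review}

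Tournaments with a prescribed number of random pairings in each round go back at least to Narayana and Zidek \cite{NZ}. When $n=2^s+k$ with $0\le k<2^s$, the {\it balanced} format begins with $k$ matches and has no byes afterwards. Maurer \cite{Maurer} showed that it is best for a strong player whose opponents are all equal.

The closest work is that of Adler, Cao, Karp, Pek\"oz and Ross \cite{Adler} on the Bradley--Terry model. For the best player, say player 1, they proved that $P_1\ge v_1/\sum_jv_j$. For every player they gave a lower bound in terms of the strongest possible opponents, and the upper bound (their Theorem 2)
\begin{equation}\label{adler}
P_i\le\prod_{s=1}^r(1-\alpha_s+\alpha_s\bar p_i),\qquad \bar p_i=\frac1{n-1}\sum_{j\ne i}p_{ij}.
\end{equation}
The product given by (\ref{rec}) has the same form, but it lets the field change from round to round. This matters. If $n=2^r$, the format is balanced and $v_j=(n+1-j)/n$, then their lower bounds on $P_1$ are of order $1/n$, while (\ref{adler}) is about $n^{-0.53}$. Theorem \ref{T5} below gives $P_1\sim(\log_2n)/(2n)$. They also conjectured that $P_1$ is largest under the balanced format and smallest with one match per round. Theorem \ref{T5} confirms this asymptotically for the values it covers; we make no claim about the conjecture for arbitrary values.

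The recursion itself is not new. It is exact when there are no byes and the entrants are sampled {\it with} replacement, and in that form it was used by Ben-Naim, Hengartner, Redner and Vazquez \cite{BN} for a model with a constant upset probability. For a fixed set of players, Ross and Ghamami \cite{RG} estimated win probabilities by simulation. Aziz et al.\ \cite{Aziz} proved that with $0$--$1$ probabilities and no byes it is NP-complete to decide whether some draw makes $i$ the winner, that is, whether $P_i>0$.

Equation (\ref{rec}) is a discrete replicator equation, and the approximation of a large random system by such an equation is a classical subject; see Kurtz \cite{Kurtz} and, for a shrinking population, Kyprianou, Pe\~naloza and Rogers \cite{KPR}. We borrow from it the device of following the deterministic forecast along the random process, as in Gast \cite{Gast}. Error bounds over unbounded times usually assume that the deterministic system converges to an equilibrium \cite{CC,Gast}. No such assumption is available here, since with three classes of players that beat each other cyclically the proportions $x(s)/n_s$ need not settle down. Theorem \ref{T1} takes its place.

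\section{Stability of the Recursion}

Throughout, $C$ denotes an absolute constant whose value may change from line to line. We write $\|z\|=\sum_j|z_j|$, use $\|z\|_2$ for the Euclidean norm, and multiply vectors coordinatewise. Since $n_{l+1}=(1-\alpha_l/2)n_l\ge n_l/2$, telescoping gives, for $0<\theta\le1$,
$$\sum_{l\ge s}\alpha_l\Bigl(\frac{n_l}{n_s}\Bigr)^{\theta}\le\frac2\theta,\qquad \sum_{l<t}\alpha_l\Bigl(\frac{n_t}{n_l}\Bigr)^{\theta}\le\frac2\theta .$$
These two bounds will be used without comment. We also put $\lambda_l=m_l/n_{l+1}$, so that $\lambda_l\le\alpha_l$ and $n_l/n_{l+1}=1+\lambda_l$.

Let $\Omega_s=\{x\in[0,1]^n:\sum_jx_j=n_s\}$, and let $T_s:\Omega_s\to\Omega_{s+1}$ be the map defined by (\ref{rec}). A {\it trajectory} is a sequence $x(s+1)=T_sx(s)$ started at any time $s_0$ from any point of $\Omega_{s_0}$. In this section $x$ is an arbitrary trajectory. Put $a_j(s)=1-\alpha_s+\alpha_sp_j(s)$, and define linear maps $D_s$ and $L_s$ by
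$$(D_sz)_j=a_j(s)z_j,\qquad (L_sz)_j=a_j(s)z_j+\frac{\alpha_s}{n_s}x_j(s)\sum_k\bigl(p_{jk}-p_j(s)\bigr)z_k .$$
On vectors whose coordinates sum to $0$, $L_s$ is the derivative of $T_s$ at $x(s)$. Let $D_{s,t}=D_{t-1}\cdots D_s$ and $L_{s,t}=L_{t-1}\cdots L_s$, both being the identity when $s=t$.

\begin{theorem}\label{T1}
There is an absolute constant $\beta\in(0.5,0.55)$ such that, along every trajectory, for all $s\le t$ and all vectors $z$,
\begin{equation}\label{stab}
\|L_{s,t}z\|\le\|D_{s,t}z\|+C\sum_{l=s}^{t-1}\alpha_l\Bigl(\frac{n_t}{n_l}\Bigr)^{\beta}\|D_{s,l}z\| .
\end{equation}
\end{theorem}

If $z$ represents a change in the field, the first term counts the changed players who are still alive, and the sum measures their effect on everybody else. What matters is that $\beta>1/2$, because the random fluctuations at round $l$ are of order $n_l^{1/2}$. We need two lemmas. The first limits what can be gained from a free pass through one round.

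\begin{lemma}\label{L1}
Let $s<t$ and $M=n_s/n_t$. For every vector $z$,
$$\|D_{s+1,t}z\|\le M^{1/3}\|D_{s,t}z\|+CM^{-2/3}\|z\|.$$
In particular, $\|D_{s+1,t}x(s)\|\le Cn_tM^{1/3}$.
\end{lemma}
{\bf Proof:} Let $\eta=M^{-1/3}$. The coordinates with $a_j(s)\ge\eta$ are covered by the first term. Suppose that $a_j(s)<\eta$, so that $p_j(s)<\eta$. As $n_lp_j(l)$ is nonincreasing in $l$, we have $p_j(l)\le\eta n_s/n_l$ for $l\ge s$. Also
$$a_j(l)\le(1-\alpha_l/2)^2\bigl(1+4\alpha_lp_j(l)\bigr).$$
Let $k$ be the first index after $s$ with $n_k\le\eta n_s$. Then $k\le t$ and $n_k\ge\eta n_s/2$, so
$$\prod_{l=s+1}^{t-1}a_j(l)\le\Bigl(\frac{n_k}{n_{s+1}}\Bigr)^2\exp\Bigl(4\eta n_s\sum_{l<k}\frac{\alpha_l}{n_l}\Bigr)\le4e^{16}\eta^2 ,$$
which gives the second term. The last statement follows from $D_{s,t}x(s)=x(t)$.\eop

The second lemma says that, however the $p_{jk}$ are chosen, the identity of the winner of a match cannot tell us everything about the loser.

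\begin{lemma}\label{L2}
Let $J$ and $K$ be independent and identically distributed players, and let $W$ and $W'$ be the winner and the loser of a match between them. Suppose that $E[\phi(J)]=0$, $E[\phi(J)^2]=\sigma^2$ and $E[\phi(J)^4]\le48\sigma^4$. Then, with $c=28^{-6}/4$, every function $g$ satisfies
$$E[(\phi(W')-g(W))^2]\ge c\,\sigma^2 .$$
\end{lemma}
{\bf Proof:} We may take $\sigma=1$. Let $\delta=1/28$. H\"older's inequality gives $E|\phi(J)|\ge48^{-1/2}\ge4\delta$, so the positive and negative parts of $\phi(J)$ both have mean at least $2\delta$. By the Cauchy--Schwarz inequality, each of the sets $\{\phi\ge\delta\}$ and $\{\phi\le-\delta\}$ has probability at least $\delta^2$. Now $|\phi(W')-g(W)|\ge\delta$, whoever wins, in each of the following cases:
\begin{enumerate}
\item $J$ and $K$ both belong to $\{\phi\ge\delta,\ g\le0\}$;
\item $J$ and $K$ both belong to $\{\phi\le-\delta,\ g>0\}$;
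\item $J$ belongs to $\{\phi\ge\delta,\ g>0\}$ and $K$ to $\{\phi\le-\delta,\ g\le0\}$.
\end{enumerate}
If the sets in the first two cases both have probability less than $\delta^2/2$, then both sets in the third have probability at least $\delta^2/2$. Hence one of the cases has probability at least $\delta^4/4$.\eop

\noindent{\bf Proof of Theorem \ref{T1}:} Let $\gamma=1/2-c/4$ and $\beta=1-\gamma$. Write $M=n_s/n_t$, and let $h$ be any vector with all $|h_j|\le1$. We first show that
\begin{equation}\label{first}
\|L_{s,t}(x(s)h)\|\le3n_tM^{\gamma}.
\end{equation}
Let $\mu_l=x(l)/n_l$, and let $\phi_s$ be $h$ minus its mean under $\mu_s$. Since $L_lx(l)=x(l+1)$, it suffices to bound $\|L_{s,t}(x(s)\phi_s)\|$ by $2n_tM^\gamma$.

Given $\phi_l$ with mean $0$ under $\mu_l$, draw $J$ and $K$ independently from $\mu_l$. With probability $1-\lambda_l$ set $W=J$ and $S=\phi_l(J)$. With probability $\lambda_l$ let $W$ be the winner of a match between $J$ and $K$, and set $S=\phi_l(J)+\phi_l(K)$. Then $P(W=j)=\mu_l(j)(1-\lambda_l+2\lambda_lp_j(l))=\mu_{l+1}(j)$, and
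$$E[S;W=j]=\mu_{l+1}(j)\phi_l(j)+2\lambda_l\mu_l(j)\sum_kp_{jk}\mu_l(k)\phi_l(k).$$
The right side is the $j$th coordinate of $L_l(x(l)\phi_l)/n_{l+1}$. Hence $L_l(x(l)\phi_l)=x(l+1)\phi_{l+1}$, where $\phi_{l+1}(W)=E[S|W]$ again has mean $0$. If $V_l$ and $F_l$ are the second and fourth moments of $\phi_l$ under $\mu_l$, then
$$V_{l+1}=(1+\lambda_l)V_l-E[(S-\phi_{l+1}(W))^2],\qquad F_{l+1}\le(1+\lambda_l)F_l+6\lambda_lV_l^2 .$$

Let $b_s=4$ and $b_{l+1}=(1+(1-c)\lambda_l)b_l$. We claim that $V_l\le b_l$ and $F_l\le12b_l^2$ for all $l\ge s$. This holds for $l=s$. If it holds for $l$, then $F_{l+1}\le12(1+3\lambda_l/2)b_l^2\le12b_{l+1}^2$. If $V_l\le b_l/2$, then $V_{l+1}\le b_l$. Otherwise $F_l\le48V_l^2$, and Lemma \ref{L2} with $g=\phi_{l+1}-\phi_l$ gives $V_{l+1}\le(1+\lambda_l-c\lambda_l)V_l\le b_{l+1}$. This proves the claim. As $b_{l+1}/b_l\le(1+\lambda_l)^{1-c/2}$, we get $\|x(t)\phi_t\|\le n_tb_t^{1/2}\le2n_tM^\gamma$, and (\ref{first}) follows.

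Next, let $B$ be the smallest number such that, along the given trajectory,
$$\|L_{s+1,t}(x(s)h)\|\le Bn_tM^\gamma$$
for all $s<t$ and all $h$ as above. It is finite. We have
$$L_{s,t}z=D_{s,t}z+\sum_{l=s}^{t-1}L_{l+1,t}(L_l-D_l)D_{s,l}z,$$
and $(L_l-D_l)y$ is $x(l)$ times a vector with coordinates bounded by $\alpha_l\|y\|/n_l$. So (\ref{stab}) holds with $B$ in place of $C$, and it remains to bound $B$.

Fix $0<\eta<1$, let $H=\{j:a_j(s)<\eta\}$, and write $x(s)h=z'+z''$, where $z'$ vanishes on $H$ and $z''$ vanishes off $H$. Since $|z'_j|\le x_j(s+1)/\eta$, (\ref{first}) gives $\|L_{s+1,t}z'\|\le3n_tM^\gamma/\eta$. Also
$$\mu_s(H)^2/2\le\sum_{j\in H}\mu_s(j)p_j(s)\le\eta\,\mu_s(H),$$
so $\|z''\|\le2\eta n_s$. Together with Lemma \ref{L1}, this shows that for $l>s$
$$\|D_{s+1,l}z''\|\le(2\eta n_s)^{0.1}\bigl(Cn_l(n_s/n_l)^{1/3}\bigr)^{0.9}\le C\eta^{0.1}n_l(n_s/n_l)^{0.4}.$$
Applying (\ref{stab}) with constant $B$, and using $\gamma>0.45$, we obtain
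$$\|L_{s+1,t}z''\|\le C\eta^{0.1}n_tM^\gamma\Bigl(1+B\sum_{l>s}\alpha_l(n_l/n_s)^{\gamma-0.4}\Bigr)\le C\eta^{0.1}(1+B)n_tM^\gamma .$$
Thus $B\le3/\eta+C\eta^{0.1}(1+B)$, and a sufficiently small absolute $\eta$ gives $B\le C$.\eop

We now pass from derivatives to finite changes. For a vector $\Delta$, regarded as a change made to the trajectory at time $s$, and for $l,t\ge s$, put
$$d_l=\|D_{s,l}\Delta\|,\qquad u_t=\Bigl(\frac{n_t}{n_s}\Bigr)^\beta\|\Delta\|+\sum_{l=s}^{t-1}\alpha_l\Bigl(\frac{n_t}{n_l}\Bigr)^\beta d_l .$$
For $s\le l\le t$ we have
\begin{equation}\label{u}
d_t\le u_t\le C\|\Delta\|,\qquad u_l\le(n_l/n_t)^\beta u_t,\qquad \|L_{s,t}\Delta\|\le Cu_t .
\end{equation}
The first inequality holds because $d_l\ge d_t$ and $n_{l+1}^{-\beta}-n_l^{-\beta}\le\alpha_ln_l^{-\beta}$, and the last follows from Theorem \ref{T1}. Note that $u_t$ is a linear combination of the $|\Delta_j|$, with nonnegative coefficients determined by the trajectory. If the trajectory is defined at time $s-1$ and $|\Delta_j|\le x_j(s-1)/n_{s-1}$ for all $j$, then Lemma \ref{L1} gives $d_l\le C(n_l/n_s)^{2/3}$, and so in this case
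\begin{equation}\label{spread}
u_t\le C(n_t/n_s)^\beta .
\end{equation}

\begin{lemma}\label{L3}
Suppose that $x(s)+\Delta\in\Omega_s$ and $\|\Delta\|\le7$, and let $x+\xi$ be the trajectory started from $x(s)+\Delta$. There is an absolute constant $N_0$ such that, whenever $t\ge s$ and $n_t\ge N_0$,
\begin{description}
\item[(a)] $\|\xi(t)\|\le Cu_t$;
\item[(b)] $\|\xi(t)-L_{s,t}\Delta\|\le Cu_t^2/n_t$;
\item[(c)] $\|\xi(t)-D_{s,t}\Delta\|_2^2\le Cu_t^2/n_t$.
\end{description}
\end{lemma}
{\bf Proof:} Let $h_j(l)=\sum_kp_{jk}\xi_k(l)/n_l$, so that $|h_j(l)|\le\|\xi(l)\|/n_l$. Then
\begin{equation}\label{xi}
\xi(l+1)=D_l\xi(l)+\alpha_l(x(l)+\xi(l))h(l).
\end{equation}
The right side equals $L_l\xi(l)+\alpha_l\xi(l)h(l)$, and therefore
\begin{equation}\label{rem}
\xi(t)-L_{s,t}\Delta=\sum_{l=s}^{t-1}\alpha_lL_{l+1,t}\bigl(\xi(l)h(l)\bigr).
\end{equation}

(a) Let $C_0$ be the last constant in (\ref{u}), and suppose inductively that $\|\xi(l)\|\le2C_0u_l$ for $l<t$. By (\ref{u}), the norms of the maps $L_{l+1,t}$ and the numbers $u_l$ are at most $C$. So (\ref{rem}) has norm at most $C\sum_l\alpha_lu_l/n_l\le Cu_t/n_t$. This is at most $C_0u_t$ if $N_0$ is large, which completes the induction.

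(b) Let $s\le l<k\le t$. By (a) and Lemma \ref{L1}, $\|D_{q+1,k}(x(q)+\xi(q))\|\le Cn_k(n_q/n_k)^{1/3}$ for $s\le q<k$. Iterating (\ref{xi}) now gives
$$\|D_{l,k}\xi(l)\|\le d_k+C\sum_{q=s}^{l-1}\alpha_q\frac{u_q}{n_q}n_k\Bigl(\frac{n_q}{n_k}\Bigr)^{1/3}\le u_k+Cu_k\sum_{q<k}\alpha_q\Bigl(\frac{n_k}{n_q}\Bigr)^{2/3-\beta},$$
which is at most $Cu_k$. Since $\|\xi(l)\|\le C(n_l/n_k)^\beta u_k$, a second use of Lemma \ref{L1} yields $\|D_{l+1,k}\xi(l)\|\le C(n_l/n_k)^{1/3}u_k$. Inserting this in Theorem \ref{T1} and using (\ref{u}),
$$\|L_{l+1,t}(\xi(l)h(l))\|\le C\,\frac{u_l}{n_l}\Bigl(\frac{n_l}{n_t}\Bigr)^{1/3}u_t\le C\,\frac{u_t^2}{n_t}\Bigl(\frac{n_t}{n_l}\Bigr)^{2/3-\beta}.$$
Now sum in (\ref{rem}).

(c) The $j$th coordinate of $\xi(t)-D_{s,t}\Delta$ is
$$(x_j(s)+\Delta_j)\Bigl(\prod_{l=s}^{t-1}(a_j(l)+\alpha_lh_j(l))-\prod_{l=s}^{t-1}a_j(l)\Bigr).$$
Both $x_j(s)+\Delta_j$ and the factors of the two products lie in $[0,1]$. So this is at most $\sum_l\alpha_l|h_j(l)|\le Cu_t/n_t$ in absolute value. By (a), the absolute values of the coordinates sum to at most $Cu_t$.\eop

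\section{Bounds on Survival Probabilities}

From now on $x(s)$ is again the trajectory started from $x(1)=(1,\ldots,1)$.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for every $n$, every format, every matrix $(p_{jk})$ and every $t\le r+1$,
$$\sum_j|P(R_{j,t})-x_j(t)|\le C .$$
Moreover, if all $|f_j|\le1$, then for $k=1,2,\ldots$
$$P\Bigl(\Bigl|\sum_jf_j(X_j(t)-x_j(t))\Bigr|\ge Ck\sqrt{n_t}\Bigr)\le2^{-k}.$$
\end{theorem}

To apply Lemma \ref{L3} we reveal each round gradually. At the start of round $s$ all live players are {\it unresolved}. In one {\it step} we select an unresolved player, and reveal either that it has a bye, or else its opponent and the result of their match. The one or two players involved are then resolved. Let $z\in\Omega_{s+1}$ be the conditional expectation of $X(s+1)$ given what has been revealed, and let $\Delta$ be the change in $z$ during a step. Expectations in the next lemma are conditional on the history before the step.

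\begin{lemma}\label{L4}
\begin{description}
\item[(a)] Every step has $\|\Delta\|\le6$.
\item[(b)] If the player is selected uniformly from those unresolved, then $E|\Delta_j|\le24E[\Delta_j^2]$ for all $j$.
\item[(c)] If the first step of round $s$ selects a player $i$ with $p_{ij}=1$ for all $j\ne i$, then $E|\Delta_j|\le16\alpha_sX_j(s)/n_s$ for all $j$.
\end{description}
\end{lemma}
{\bf Proof:} Suppose that there are $N$ unresolved players and $m$ matches among them. We may assume that $m\ge1$, since otherwise $\Delta=0$. For distinct unresolved $j$ and $k$, the event that $j$ has a bye has probability $b=1-2m/N$. The event that $j$ meets and beats $k$ has probability $\pi p_{jk}$, where $\pi=2m/(N(N-1))$. Now $z_j$ is the sum of the probabilities of the bye and win events of $j$, and $1-z_j$ is the sum for its loss events. During a step the probability of such an event can decrease only in the following ways.
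\begin{itemize}
\item A player named in the event is resolved. The probability may then drop to $0$.
\item A bye is revealed for somebody else, which has probability at most $b$. Then $\pi$ does not decrease, and $b$ decreases by at most $1/N$.
\item A match is revealed between two others, which has probability at most $2m/N$. Then $b$ does not decrease, and $\pi$ decreases by at most $\pi/m$.
\end{itemize}

(a) The match events have total probability $m$, and those naming a given player have total probability at most $1$. Their total decrease is therefore at most $2+1$. Hence $\sum_j\Delta_j^+\le3$, while $\sum_j\Delta_j=0$.

(b) A given player is resolved with probability at most $2/N$. So the expected decrease in the probability of each event is at most $6/N$ times that probability. For unresolved $j$ this gives $E[\Delta_j^-]\le6z_j/N$ and $E[\Delta_j^+]\le6(1-z_j)/N$. These two expectations are equal, so $E|\Delta_j|\le24z_j(1-z_j)/N$. On the other hand, the case in which $j$ itself is selected contributes $z_j(1-z_j)/N$ to $E[\Delta_j^2]$. For all other $j$ we have $\Delta_j=0$.

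(c) Here $\Delta_i=0$, and any other live player $j$ is resolved with probability $\pi\le2\alpha_s/n_s$. The event that $j$ loses to $i$ has probability $\pi$. Its other loss events have total probability at most $\alpha_s$, and the estimate in (b) applies to them. Hence $E[\Delta_j^+]\le8\alpha_s/n_s$.\eop

In Section 5 we will need Theorem \ref{T2} for a second process, so we treat the two together. Suppose that $p_{ij}\ge\eps>0$ for all $j$. In the {\it conditioned tournament}, each round in turn is played conditionally on player $i$ surviving that round. Let $p^*$ be obtained from $p$ by making $i$ beat everybody else with probability $1$. The conditioned tournament is then the tournament with matrix $p^*$, except that in each round the probabilities that $i$ has a bye or meets a given opponent are multiplied by factors of at most $1/\eps$. Once $i$ is resolved, the rest of the round has its usual distribution. Let $x^*$ be the solution of (\ref{rec}) for $p^*$.

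\begin{lemma}\label{L5}
Both statements of Theorem \ref{T2} hold for the conditioned tournament, with $x^*$ in place of $x$ and $C/\eps$ in place of $C$.
\end{lemma}
{\bf Proof of Theorem \ref{T2} and Lemma \ref{L5}:} For the ordinary tournament let $\kappa=1$. For the conditioned one let $\kappa=1/\eps$, and use the matrix $p^*$ throughout. The results are trivial if $n_t<N_0$, so suppose that $n_t\ge N_0$.

Round $s$ begins with $z=T_sX(s)$. In its {\it opening step} we replace $z$ by the exact expectation of $X(s+1)$, given $X(s)$, for an unconditioned round. This removes the term $k=j$ from the average in (\ref{rec}), and changes $z_j$ by at most $\alpha_sX_j(s)/(2n_s)$. In the conditioned tournament the opening step then also resolves $i$. By Lemma \ref{L4}, its total change satisfies
\begin{equation}\label{open}
\|\Delta\|\le7,\qquad E\bigl[\,|\Delta_j|\bigm|X(s)\bigr]\le C\kappa\alpha_sX_j(s)/n_s .
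\end{equation}
It is followed by $n_s$ {\it regular steps}, each of which selects a uniformly random unresolved player if there is one. A regular step has conditional mean $0$, and after the last one $z=X(s+1)$.

For $l>s$ define the {\it forecast} $Y(l)=T_{l-1}\cdots T_{s+1}z$. It starts at $x(l)$ (or $x^*(l)$), changes only during steps, and equals $X(l)$ at the end of round $l-1$. To each step of round $s$ we attach the quantities $d_l$, $u_l$ and $\xi(l)$ of Section 3, for the change $\Delta$ made at time $s+1$ to the trajectory through $z$. Thus $\xi(l)$ is the increment of $Y(l)$.

Fix any moment before the end of round $t-1$, and condition on the history up to that moment. Sums over steps below refer only to later steps. For $l\le t$ let $U_l=E\sum u_l^2$, the sum being over the regular steps of rounds before $l$. We will show that $U_l\le C\kappa n_l$ by bounding the drift of the forecasts in terms of the $U_l$, and the $U_l$ in terms of the drift.

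\begin{enumerate}
\item {\it The drift.} By (\ref{open}), (\ref{spread}) and Lemma \ref{L3}(a), the opening steps satisfy
\begin{equation}\label{opensum}
E\sum\|\xi(l)\|\le C\kappa\sum_{s<l}\alpha_s(n_l/n_s)^\beta\le C\kappa .
\end{equation}
In a regular step $L_{s+1,l}$ is known in advance, so $L_{s+1,l}\Delta$ has conditional mean $0$. By Lemma \ref{L3}(b), summing over all steps of rounds before $l$,
\begin{equation}\label{drift}
\Gamma_l\equiv E\sum\bigl\|E[\xi(l)\,|\,\mbox{past}]\bigr\|\le C\kappa+CU_l/n_l .
\end{equation}

\item {\it The quadratic variation.} A step changes $\|Y(l)\|_2^2$ by $\|\xi(l)\|_2^2+2\sum_jY_j(l)\xi_j(l)$. Since $0\le Y_j(l)\le1$ and $\|X(l)\|_2^2=n_l$, it follows that
$$E\sum\|\xi(l)\|_2^2\le n_l+2\Gamma_l .$$
For a regular step, the Cauchy--Schwarz inequality and Lemma \ref{L4}(a),(b) give $E[d_l^2]\le144E\|D_{s+1,l}\Delta\|_2^2$. Hence, by Lemma \ref{L3}(c) and (\ref{drift}), the regular steps of rounds before $l$ satisfy
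\begin{equation}\label{dsum}
E\sum d_l^2\le C(\kappa n_l+U_l/n_l).
\end{equation}
During the regular steps of round $s$, $z$ is a martingale ending in a $0$--$1$ vector, and $\sum_jz_j(1-z_j)\le m_s$. So in the same way these steps satisfy
\begin{equation}\label{Dsum}
E\sum\|\Delta\|^2\le144E\sum\|\Delta\|_2^2\le144m_s=72\alpha_sn_s .
\end{equation}

\item {\it Combining the two.} Let $\theta=\beta+1/2$. Because $\beta>1/2$ we have $1<\theta<2\beta$. By the Cauchy--Schwarz inequality, a step of round $s<k$ has
$$u_k^2\le C\Bigl(\frac{n_k}{n_s}\Bigr)^\theta\|\Delta\|^2+C\sum_{l=s+1}^{k-1}\alpha_l\Bigl(\frac{n_k}{n_l}\Bigr)^\theta d_l^2 .$$
Let $U=\max_{l\le t}U_l/n_l$, which is finite. By (\ref{dsum}) and (\ref{Dsum}), for $k\le t$,
$$U_k\le C\sum_{l<k}\alpha_l\Bigl(\frac{n_k}{n_l}\Bigr)^\theta(\kappa n_l+U)\le C\kappa n_k+CU .$$
Thus $U\le C\kappa+CU/N_0$. Enlarging $N_0$, which does not affect these constants, we get $U\le C\kappa$.
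\end{enumerate}
Now (\ref{drift}) gives $\Gamma_t\le C\kappa$. Taking the fixed moment to be the start of the tournament proves the first statement.

For the second, let $Z=\sum_jf_jY_j(t)$. Its future change consists of the opening steps, the drift of the regular steps, and a martingale with variance at most $CU_t$. By (\ref{opensum}) and the bounds just proved, there is a number $B=C\kappa\sqrt{n_t}$ such that no step changes $Z$ by more than $B$ and, given any history, the expected distance from the present value of $Z$ to its final value is at most $B$. We finish by the argument of John and Nirenberg \cite{JN}. From any moment, stop when $Z$ has moved a distance of at least $4B$, or at the end if it never does. The expected distance moved is at most $2B$, so such a passage occurs with conditional probability at most $1/2$. A passage covers a distance of at most $5B$. A total displacement of $5kB$ therefore requires $k$ successive passages, and has probability at most $2^{-k}$.\eop

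\section{Bounds on Win Probabilities}

Theorem \ref{T2} says nothing about the last round or about small probabilities. The next theorem covers both.

\begin{theorem}\label{T3}
Let $0<\eps\le1/2$, and suppose that $p_{ij}\ge\eps$ for all $j$. Then for every $n$, every format and every $t\le r+1$,
$$\Bigl|\log\frac{P(R_{i,t})}{x_i(t)}\Bigr|\le C\min\Bigl\{\log^2\frac1\eps,\ \frac1{\eps^5n_t}\Bigr\}.$$
\end{theorem}

Say that a random variable $Z$ has {\it size} $b$ if $(E|Z|^k)^{1/k}\le kb$ for $k=1,2,\ldots$. Sizes add, and the sum in the second statement of Theorem \ref{T2} has size $C\sqrt{n_t}$. If $Z$ has size $b\le1/(4e)$, then expanding $e^Z$ and $e^{2Z}$ shows that
\begin{equation}\label{exp}
|E[e^Z]-1-E[Z]|\le Cb^2,\qquad E[(e^Z-1)^2]\le Cb^2 .
\end{equation}

\noindent{\bf Proof of Theorem \ref{T3}:} Let $\kappa=1/\eps$, and let $E^*$ refer to the conditioned tournament. Put
$$\eta_s=\frac1{n_s-1}\sum_{j\ne i}p_{ij}X_j(s)-p_i(s).$$
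If $i$ is alive in round $s$, then its probability of surviving that round, given $X(s)$, is $a_i(s)+\alpha_s\eta_s$. Since $x_i(t)=\prod_{s<t}a_i(s)$, for any function $g$ we have
\begin{equation}\label{change}
E[g(X(t));R_{i,t}]=x_i(t)E^*[g(X(t))e^G],\qquad G=\sum_{s<t}\log\frac{a_i(s)+\alpha_s\eta_s}{a_i(s)} .
\end{equation}

We first check that $\|x(t)-x^*(t)\|\le C$ for all $t$, for which we may assume that $n_t\ge N_0$. With $T_s^*$ denoting the map for $p^*$, pass from $x^*(t)$ to $x(t)$ by replacing $T_s^*$ with $T_s$ for $s=1,\ldots,t-1$ in turn. The $s$th replacement makes the change $\Delta=T_sx(s)-T_s^*x(s)$ to the $p^*$-trajectory through $x(s)$. We have $|\Delta_j|\le\alpha_sx_j(s)/n_s$ for $j\ne i$, and $|\Delta_i|\le x_i(s)-x_i(s+1)$. By (\ref{u}), (\ref{spread}) and Lemma \ref{L3}(a), the effect at time $t$ has norm at most
$$C\alpha_s(n_t/n_s)^\beta+C(x_i(s)-x_i(s+1)),$$
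and these terms sum to at most $C$.

It now follows from Lemma \ref{L5} that $|E^*[\eta_s]|\le C\kappa/n_s$, and that under $E^*$ the variable $\eta_s$ has size $C\kappa/\sqrt{n_s}$. The numerators and denominators in $G$ lie in $[\eps,1]$. So the $s$th term of $G$ is at most $\kappa\alpha_s|\eta_s|$ in absolute value, and it differs from $\alpha_s\eta_s/a_i(s)$ by at most $\kappa^2\alpha_s\eta_s^2$. Hence $G$ has size $C\kappa^2/\sqrt{n_t}$, and $|E^*[G]|\le C\kappa^4/n_t$. By (\ref{exp}) and (\ref{change}) there is an absolute constant $C_1\ge1$ such that
$$\Bigl|\frac{P(R_{i,t})}{x_i(t)}-1\Bigr|\le\frac{C_1\kappa^4}{2n_t}\qquad\mbox{if } n_t\ge C_1\kappa^4 .$$
This proves the theorem for such $t$.

If $n_t<C_1\kappa^4$, let $s$ be the last index with $n_s\ge C_1\kappa^4$, or $s=1$ if there is none. Then $n_s\le2C_1\kappa^4$. Both $P(R_{i,t})/P(R_{i,s})$ and $x_i(t)/x_i(s)$ are at most $1$ and at least
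$$\prod_{l\ge s}(1-\alpha_l+\alpha_l\eps)\ge\prod_{l\ge s}\eps^{\alpha_l}\ge\eps^{2\log n_s}.$$
So the logarithm in the theorem is at most $C\log^2\kappa$ in absolute value, and in this range $\log^2\kappa\le C\kappa^5/n_t$.\eop

\begin{corollary}
There is an absolute constant $C$ such that, in the Bradley--Terry model with $v_1\ge v_j$ for all $j$, and under every format,
$$\frac1C\prod_{s=1}^r\bigl(1-\alpha_s+\alpha_sp_1(s)\bigr)\le P_1\le C\prod_{s=1}^r\bigl(1-\alpha_s+\alpha_sp_1(s)\bigr).$$
\end{corollary}
{\bf Proof:} Take $\eps=1/2$ and $t=r+1$ in Theorem \ref{T3}.\eop

\noindent{\em Remarks:}
\begin{enumerate}
\item Suppose that $n=2^r$, there are no byes, and player 1 never loses. Then $P(R_{1,t})=1$, while $x_1(t)=n_t(1-(1-1/n)^{n/n_t})$. As $n\to\infty$ with $n_t$ fixed this tends to $n_t(1-e^{-1/n_t})$, which is $1-1/(2n_t)+O(n_t^{-2})$ and equals $1-1/e$ when $n_t=1$. So the rate $1/n_t$ in Theorem \ref{T3} cannot be improved, and the constant in the first statement of Theorem \ref{T2} cannot be replaced by a quantity tending to $0$.
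\item In the same example $P_j=0<x_j(r+1)$ for all $j\ne1$. Some condition on player $i$ is therefore needed in Theorem \ref{T3}.
\end{enumerate}

\section{Special Cases in Which the Recursion Is Asymptotically Exact}

\begin{theorem}\label{T4}
Suppose that $n=2^r$, that there are no byes, and that $p_{jk}\ge\eps>0$ for all $j$ and $k$. Then, with $C_\eps$ depending only on $\eps$,
$$\sum_j|P_j-x_j(r+1)|\le C_\eps\,n^{-\eps^2/6}.$$
\end{theorem}
{\bf Proof:} In this proof $C$ may depend on $\eps$, and we may assume that $n$ is large. Realize the tournament as a fixed bracket with uniformly random seeding. Choose $t$ so that $M=n_t$ lies in $[n^{\eps/3},2n^{\eps/3})$, and let $\mu=x(t)/M$. The first $t-1$ rounds are played within $M$ blocks, whose winners $W_1,\ldots,W_M$ are exchangeable. We claim that for $q\le M$ the total variation distance between $(W_1,\ldots,W_q)$ and $q$ independent draws from $\mu$ is at most $C\sqrt{q/M}$. It suffices to prove this for $q\le M/2$.

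Fix $b<M/2$, and put $\rho=1-b/M$ and ${\bf W}=(W_1,\ldots,W_b)$. Let $S$ be the set of $\rho n$ players outside the first $b$ blocks. Given $S$ and ${\bf W}$, these players play $t-1$ rounds of a random knockout tournament of their own. Let $x^S$ be its recursion, and for every $j$ let $p_j^S(s)=\sum_{k\in S}p_{jk}x_k^S(s)/(\rho n_s)$. By Theorem \ref{T3},
$$P(W_{b+1}=j\,|\,S,{\bf W})=\mu_j\,\frac{1_{\{j\in S\}}}{\rho}\,e^{H_j},\qquad H_j=\sum_{s<t}\log\frac{p_j^S(s)}{p_j(s)}+O(1/M).$$
Consider the average of $p_{jk}$ over the players $k$ alive in round $s$, and its average over those of them who belong to $S$. By Theorem \ref{T2}, these differ from $p_j(s)$ and $p_j^S(s)$, respectively, by variables of size $C/\sqrt{n_s}$. The second set is a uniformly random subset of the first containing $\rho n_s$ players. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the two averages differ by more than $y$ with probability at most $2e^{-2\rho n_sy^2}$. Hence $H_j$ has size $C/\sqrt M$, and (\ref{exp}) gives $E[(e^{H_j}-1)^2]\le C/M$.

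Let $\pi_j=P(j\in S\,|\,{\bf W})$, and let $h$ be the binary entropy function. The conditional entropy of $S$ given ${\bf W}$ is at most $\sum_jE[h(\pi_j)]\le nh(\rho)-2\sum_jE[(\pi_j-\rho)^2]$. It is at least $\log\binom n{\rho n}-b\log n\ge nh(\rho)-(b+1)\log(n+1)$. Thus $\sum_jE[(\pi_j-\rho)^2]\le CM\log n$. Since $\mu_j\le(1-\eps)^{t-1}/M\le n^{-\eps}$, we conclude that
$$E\sum_j\mu_j\Bigl(\frac{P(W_{b+1}=j\,|\,{\bf W})}{\mu_j}-1\Bigr)^2\le\frac CM+Cn^{-\eps}M\log n\le\frac CM .$$
The left side bounds the conditional relative entropy of $W_{b+1}$ with respect to $\mu$. The claim follows by summing over $b<q$ and applying Pinsker's inequality.

Now decide each remaining match by an independent uniform variable, letting the player $j$ from the left branch beat the player $k$ from the right branch when this variable is at most $p_{jk}$. Each branch then has probability $\eps$ of losing regardless of who the two players are. Given these variables, the champion is therefore a function of the winners of only $Q$ specified blocks, where $E[Q]=M(1-\eps)^{\log_2M}\le M^{1-\eps}$. By the claim, replacing the block winners with independent draws from $\mu$ changes the distribution of the champion by at most $CE\sqrt{Q/M}\le CM^{-\eps/2}$. With independent draws that distribution is exactly $x(r+1)$.\eop

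\begin{theorem}\label{T5}
Let $f$ be a bounded probability density on $[0,1]$ that is continuous and positive at $1$. For each $n$, consider the Bradley--Terry model with values satisfying $\int_{v_j}^1f(v)\,dv=(j-1)/n$. Then, as $n\to\infty$, uniformly over all formats,
$$P_1\sim x_1(r+1)\sim\frac1{2nf(1)}\sum_{s=1}^r\frac{m_s}{n_s-m_s}.$$
In particular, for these values the balanced format asymptotically maximizes $P_1$, giving $(\log_2n)/(2nf(1))$, and one match per round asymptotically minimizes it, giving $(\log n)/(2nf(1))$.
\end{theorem}
{\bf Proof:} Take any sequence of formats, and let $\Lambda=\sum_s\lambda_s$ be the sum in the statement. Since $\log(1+\lambda)\le\lambda\le\log_2(1+\lambda)$ on $[0,1]$, we have $\log n\le\Lambda\le\log_2n$. The balanced format has $\Lambda\ge\lfloor\log_2n\rfloor$, and one match per round has $\Lambda=\sum_{k<n}1/k$. So the last assertion follows from the first.

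Regard $\mu_l=x(l)/n_l$ as a distribution of values. By (\ref{rec}), $x_j(s)/x_1(s)=w_s(v_j)$, where
$$w_s(v)=\prod_{l<s}\bigl(1-\alpha_l(1-v)g_l(v)\bigr),\qquad g_l(v)=\frac1{a_1(l)}\int\frac{y\,\mu_l(dy)}{(1+y)(v+y)} .$$
Each factor of $w_s$ is increasing in $v$, so the mean of $\mu_l$ increases with $l$. It follows that $c_f\le g_l(v)\le2$, where $c_f=\frac14\int vf(v)\,dv$. With $\tau_s=\sum_{l<s}\alpha_l\ge\log(n/n_s)$, we thus have $w_s(v)\le e^{-c_f\tau_s(1-v)}$, and also $w_s(v)\ge e^{-4\tau_s(1-v)}$ for $v\ge3/4$. Hence $\mu_s$ converges to the point mass at $1$ whenever $n$ and $\tau_s$ tend to infinity.

Consequently $\alpha_lg_l(v)\sim\alpha_l/(4-2\alpha_l)=\lambda_l/2$ as $n,\tau_l\to\infty$ and $v\to1$, while the rounds with $\tau_l\le K$ contribute at most $2(K+1)$ to $\sum_l\alpha_lg_l(v)$. For fixed $y\ge0$ it follows that $w_{r+1}(1-y/\Lambda)\to e^{-y/2}$. This function is dominated by $e^{-c_fy}$, because $\tau_{r+1}\ge\Lambda$. As $w_{r+1}$ is monotone with values in $[0,1]$,
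$$\frac1{x_1(r+1)}=\sum_jw_{r+1}(v_j)=n\int_0^1w_{r+1}(v)f(v)\,dv+O(1)\sim\frac{2nf(1)}\Lambda .$$

It remains to compare $P_1$ with $x_1(r+1)$. Fix a large $M$, and let $t$ be the last index with $n_t\ge M$, so that $n_t<2M$. As $n\to\infty$ we have $p_1(l)\to1/2$ for all $l\ge t$, and so $x_1(r+1)\sim x_1(t)/n_t$. Given $X(t)$, with player 1 alive, the probability that player 1 wins is at least $\prod_{l\ge t}(1-\alpha_l/2)=1/n_t$. By (\ref{adler}), applied to the remaining tournament, it is at most
$$\frac1{n_t}\prod_{l\ge t}(1+2\lambda_l\zeta)\le\frac{n_t^{3\zeta}}{n_t},\qquad \zeta=p_1(t)-\frac12+\eta_t\ge0,$$
where $\eta_t$ is as in the proof of Theorem \ref{T3} with $i=1$ and $\eps=1/2$. By (\ref{change}),
$$E^*[e^G]\le\frac{n_tP_1}{x_1(t)}\le n_t^{3(p_1(t)-1/2)}E^*\bigl[e^{G+3\eta_t\log n_t}\bigr].$$
Both random exponents have size $C(\log M)/\sqrt M$. The result follows from (\ref{exp}) on letting first $n$ and then $M$ tend to infinity.\eop

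\end{document}
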